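# Credible under Every Unimodal Prior: A Bayesian Meaning for Confidence Sets of a Partially Identified Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common prior for a partially identified parameter truncates one weight function $g$ to the identified set. For a fixed $g$, credible sets are too small to be confidence sets. Sets that are credible for every $g$ must cover the whole identified set. We show that a shape restriction on $g$ gives exactly the intermediate frequentist notion, coverage of the parameter. In the Gaussian interval model, the Imbens–Manski interval is the shortest interval that is credible for every log-concave $g$, and its credibility characterizes log-concavity. In semiparametric models with a strictly convex identified set, the least posterior probability over unimodal $g$ asymptotically equals the least frequentist coverage over the identified set. If the boundary is also smooth, allowing $m$ modes amounts to covering $m$ points at once. For polytopes, the equality holds for spherical weights, while general unimodal weights lead to the value of an adaptive search over facets.

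## 1 Introduction

In a partially identified model the data reveal a parameter $\phi$, and the structural parameter $\theta$ is only known to lie in a set $\Theta(\phi)$.

**Example 1 (Interval censored data).** We observe bounds $Y_1\le Y\le Y_2$ on a latent variable $Y$. With $\theta=\mathbf E(Y)$ and $\phi_j=\mathbf E(Y_j)$, the identified set is $[\phi_1,\phi_2]$.

A confidence set may be required to cover all of $\Theta(\phi)$, or each of its points separately. The second requirement, due to Imbens and Manski (2004), is the relevant one for inference on $\theta$, and it allows smaller sets.

### Aim of the paper

Liao and Simoni (2013) use the conditional prior
$$\pi_g(\theta|\phi)\propto g(\theta)\,I_{\theta\in\Theta(\phi)}.\tag{1}$$
For a fixed $g$, they show that standard confidence sets for $\theta$ have posterior probability tending to one, whatever their level. The confidence level thus appears to have no Bayesian meaning.

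In (1), however, the same $g$ serves for every $\phi$, so a restriction on its shape ties the conditional priors together. We ask: *which sets are credible for every $g$ of a given shape?*

The related literature has two branches.

- *Frequentist.* Confidence sets for $\theta$ are developed by Imbens and Manski (2004), Chernozhukov, Hong and Tamer (2007), Andrews and Guggenberger (2009), Stoye (2009) and Andrews and Soares (2010).
- *Bayesian.* Moon and Schorfheide (2012) established the disagreement under a fixed prior. Agreement for the *identified set* is obtained by Kline and Tamer (2016), Chen, Christensen and Tamer (2018) and Liao and Simoni (2013, 2019). Tamer and Walker (2026) extend posterior inference on the set to infinite-dimensional $\phi$. Müller and Norets (2016) induce coverage with a prior tailored to the problem. Unimodal classes are classical in robust Bayesian analysis (Sivaganesan and Berger 1989).

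The closest work is Giacomini and Kitagawa (2021). They allow all conditional priors, and their robust credible regions cover the identified set. To our knowledge, no class of priors has been shown to reproduce coverage of the parameter.

**Our contributions.**

1. The Imbens–Manski interval is the robust credible interval for log-concave weights. This is exact in the Gaussian model, where no further continuous weight can be admitted (Theorem 1). Its level is attained semiparametrically, uniformly down to point identification (Theorem 2).
2. In any dimension, robust credibility and coverage of $\theta$ agree asymptotically when the identified set is strictly convex or the level sets of the weights are uniformly convex (Theorem 3).
3. On smooth strictly convex sets, weights with $m$ modes correspond to simultaneous coverage of $m$ points (Theorem 4).
4. For polytopes with known normals we find the exact limit under unimodal weights. It shows that the convexity condition in Theorem 3 cannot be dropped (Theorem 5).
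5. On smooth sets, every closed robust credible set is asymptotically a confidence set for $\theta$, and we identify the smallest one (Theorem 6).

Proofs are in the Appendix.

## 2 Setup and Prior Specification

Let $\Theta\subset\mathbb R^d$ be compact and convex, except in Section 3, where $\Theta=\mathbb R$. A *weight* is a Borel function $g:\Theta\to(0,\infty)$ that is bounded on compact sets. Write $G(A)=\int_Ag$. We assume that, posterior almost surely, $\Theta(\phi)$ is compact and convex with nonempty interior. Section 3 also allows singletons, on which (1) is a point mass.

The posterior of $\phi$ given the data $D_n$ does not involve $g$. For a class $\mathcal G$ of weights, put
$$P_g(C|D_n)=\int\frac{G(C\cap\Theta(\phi))}{G(\Theta(\phi))}\,P(d\phi|D_n),\qquad \underline P_{\mathcal G}(C|D_n)=\inf_{g\in\mathcal G}P_g(C|D_n).$$
Call $C$ *$\mathcal G$-credible* if $\underline P_{\mathcal G}(C|D_n)\ge1-\tau$. We consider five classes.

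- $\mathcal N$: the normal weights $\exp(-\beta\|\theta-\mu\|^2)$ with $\mu\in\Theta$ and $\beta>0$.
- $\mathcal L$: the log-concave weights.
- $\mathcal U$: the unimodal weights, meaning that every level set $\{g>h\}$ is convex.
- $\mathcal U^R$, for $\operatorname{diam}\Theta\le R<\infty$: the *round* members of $\mathcal U$. A level set that contains $x$ and $y$ must contain all points of $\Theta$ at distance less than $\|x-y\|^2/(8R)$ from $(x+y)/2$.
- $\mathcal U_m$: sums of $m$ members of $\mathcal U$.

By the parallelogram identity, $\mathcal U^R$ contains the spherical weights, that is, the nonincreasing functions of $\|\theta-\mu\|$ with $\mu\in\Theta$. Hence $\mathcal N\subset\mathcal U^R$. Also $\mathcal N\subset\mathcal L\subset\mathcal U$.

If $\mathcal G$ consists of all weights and $C$ is closed, then
$$\underline P_{\mathcal G}(C|D_n)=P(\Theta(\phi)\subset C|D_n),\tag{2}$$
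as one sees from $g=I_{\Theta\setminus C}+\epsilon$ with $\epsilon\downarrow0$. This is the lower probability of Giacomini and Kitagawa. Normal weights would give the same value if $\mu$ could depend on $\phi$. Our results therefore need both the shape restriction and the common $g$.

We write $P_0$ for the sampling probability and $\Phi$ for the standard normal distribution function. Convergence in probability is in the outer sense where necessary.

## 3 Inference for θ: Interval Censored Data

First let $\Theta(\phi)=[\phi,\phi+\Delta]$ and $\hat\phi\sim N(\phi_0,\sigma^2)$, with $\Delta,\sigma>0$ known. Under a flat prior, $\phi|D_n\sim N(\hat\phi,\sigma^2)$. The Imbens–Manski interval is
$$\mathrm{IM}=[\hat\phi-c\sigma,\ \hat\phi+\Delta+c\sigma],\qquad \Phi(c+\Delta/\sigma)-\Phi(-c)=1-\tau .$$

**Theorem 1.**

*(i) For every interval $C=\hat\phi+[a,b]$ and every value of the data,*
$$\underline P_{\mathcal L}(C|D_n)=\inf_{\theta\in\Theta(\phi_0)}P_0(\theta\in C).$$
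*Moreover, IM is the unique shortest closed $\mathcal L$-credible interval.*

*(ii) A continuous weight $g$ satisfies $P_g(\mathrm{IM}|D_n)\ge1-\tau$ for all $\hat\phi,\sigma,\Delta$ and all $\tau\in(0,1)$ if and only if it is log-concave.*

Now return to Example 1. Let $\hat\phi_1\le\hat\phi_2$ be estimators, let $\hat\Sigma$ be a covariance estimator with diagonal $(\hat\sigma_1^2,\hat\sigma_2^2)$, and let $\tau<1/2$. With $\delta_n=\sqrt n(\hat\phi_2-\hat\phi_1)$, the interval becomes
$$\mathrm{IM}_n=\Big[\hat\phi_1-\frac{c_n\hat\sigma_1}{\sqrt n},\ \hat\phi_2+\frac{c_n\hat\sigma_2}{\sqrt n}\Big],\qquad \Phi\Big(c_n+\frac{\delta_n}{\max_j\hat\sigma_j}\Big)-\Phi(-c_n)=1-\tau .$$

**Theorem 2.** *Suppose that $P(\phi_1\le\phi_2|D_n)=1$ and that, uniformly over a class $\mathcal F$ of data distributions:*

- *the bounded Lipschitz distance between the posterior of $\sqrt n(\phi-\hat\phi)$ and $N(0,\hat\Sigma)$ is $o_p(1)$;*
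- *$\hat\sigma_1,\hat\sigma_2$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one.*

*Then $\underline P_{\mathcal L}(\mathrm{IM}_n|D_n)\to^p1-\tau$ uniformly over $\mathcal F$.*

The identified set may have any length, including zero. The critical value $c_n$ moves between the one-sided and the two-sided normal quantile. Imbens and Manski designed this interpolation to obtain uniform coverage. Here it arises from log-concavity.

## 4 Inference for θ: Moment Inequality Models

Let $\Theta(\phi)=\{\theta\in\Theta:\Psi(\theta,\phi)\le0\}$, where $\Psi=(\Psi_1,\dots,\Psi_k)^T$ and $\phi$ is finite dimensional. Put $K=\Theta(\phi_0)$ and $Act(x)=\{i:\Psi_i(x,\phi_0)=0\}$.

**Assumption 1.**

(i) $\Psi$ is continuous, convex in $\theta$, and continuously differentiable on a neighborhood of $\Theta\times\{\phi_0\}$.

(ii) $K\subset\operatorname{int}\Theta$, and $\Psi(\theta,\phi_0)<0$ for some $\theta\in\Theta$.

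(iii) For each $x\in K$, the vectors $\nabla_\theta\Psi_i(x,\phi_0)$, $i\in Act(x)$, are linearly independent.

**Assumption 2.** The true values $\phi_{0n}$ converge to $\phi_0$. An estimator $\hat\phi$ satisfies $\sqrt n(\hat\phi-\phi_{0n})\to^dZ\sim N(0,\Sigma)$. The posterior of $\sqrt n(\hat\phi-\phi)$ converges weakly to the same law, in probability.

These are versions of conditions S1–S3 and S5 in Liao and Simoni (2013). Letting the truth drift makes the results locally uniform.

We next describe the sets under study. Let $T:\Theta\times[-\infty,\infty)^k\to[-\infty,\infty)$ be continuous and nondecreasing in its second argument, with $T(\theta,-\infty,\dots,-\infty)<0$. For $x\in K$, define $t(x,z)=T(x,y)$, where
$$y_i=\nabla_\phi\Psi_i(x,\phi_0)z\ \text{ for } i\in Act(x),\qquad y_i=-\infty\ \text{ otherwise}.$$

**Definition.** Data-dependent Borel sets $C_n\subset\Theta$ are *regular* if there is such a $T$ with two properties.

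- $P(t(x,Z)=0)=0$ for all $x\in K$.
- For all $M,\eta>0$, with probability tending to one, every $\theta$ with $y=\sqrt n\Psi(\theta,\hat\phi)\le M$ satisfies
$$T(\theta,y)\le-\eta\ \Rightarrow\ \theta\in C_n,\qquad T(\theta,y)\ge\eta\ \Rightarrow\ \theta\notin C_n.$$

This includes inversion of the usual tests, $T=\max_iy_i/\sigma_i(\theta)-c(\theta)$ and $T=\sum_i(y_i/\sigma_i(\theta))_+^2-c(\theta)$. Here $\sigma_i$ and $c$ are positive and continuous, and they may be replaced by uniformly consistent estimators.

### 4.1 Credibility equals coverage

**Theorem 3.** *Let Assumptions 1–2 hold and let $C_n$ be regular. Suppose that either*

*(a) $\mathcal N\subset\mathcal G\subset\mathcal U^R$ for some $R$; or*

*(b) $\mathcal N\subset\mathcal G\subset\mathcal U$ and $K$ is strictly convex.*

*Then*
$$\underline P_{\mathcal G}(C_n|D_n)=\inf_{\theta\in\Theta(\phi_{0n})}P_0(\theta\in C_n)+o_p(1),\tag{3}$$
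*and both sides converge to $\kappa=\inf_{x\in K}P(t(x,Z)<0)$. For an arbitrary class $\mathcal G\supset\mathcal N$, (3) holds with "$\le$".*

The reason is geometric. A convex level set that reaches well inside $K$ has almost none of its truncated volume near the boundary. One that does not reach inside can only graze $K$, and under (a) or (b) it does so near a single point. Because the level sets are nested and do not depend on $\phi$, this point is the same for every posterior draw.

There is no conflict with the results for fixed $g$. The infimum is taken at each $n$, and the unfavorable weights become more concentrated as $n$ grows.

### 4.2 Several modes

**Theorem 4.** *Let Assumptions 1–2 hold with $k=1$ and $K$ strictly convex. For regular $C_n$ and each $m\ge1$,*
$$\underline P_{\mathcal U_m}(C_n|D_n)=\inf_{\theta_1,\dots,\theta_m\in\Theta(\phi_{0n})}P_0(\theta_1,\dots,\theta_m\in C_n)+o_p(1).$$

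**Example 2.** Let $\Theta(\phi)$ be the unit ball around $\phi\in\mathbb R^{10}$, and let $\Sigma=I$. Take $C_n$ to be the ball of radius $1+c/\sqrt n$ around $\hat\phi$, with $c>0$. Theorems 3–4 and (2) give:

| Weights | Limit of the lower probability | $c$ for 95% |
|---|---|---|
| unimodal | $\Phi(c)$ | 1.64 |
| two modes | $2\Phi(c)-1$ | 1.96 |
| all | $P(\chi^2_{10}\le c^2)$ | 4.28 |

### 4.3 Flat faces

Let $\Psi_i=a_i^T\theta-\phi_i$ with known $a_i$, and take
$$C_n=\{\theta\in\Theta:\ a_i^T\theta\le\hat\phi_i+c_i/\sqrt n\ \text{ for all } i\}.$$
Let $\mathcal I$ consist of all subsets of the sets $Act(x)$, $x\in K$. Under Assumption 1, its maximal members have $d$ elements and correspond to the vertices of $K$.

A *search* chooses distinct indices $i_1,\dots,i_d$ with $\{i_1,\dots,i_d\}\in\mathcal I$. Each $i_r$ is a Borel function of the values $Z_{i_1},\dots,Z_{i_{r-1}}$ already seen. Define
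$$\kappa_{\rm ad}=\inf_{\text{searches}}P(Z_{i_r}\le c_{i_r}\text{ for }r=1,\dots,d).$$
The limiting coverage $\kappa$ is the same infimum over searches that fix a vertex in advance.

**Theorem 5.** *In this model, let Assumptions 1–2 hold, with $\Sigma$ nonsingular and the posterior converging in total variation. If $\mathcal L\subset\mathcal G\subset\mathcal U$, then $\underline P_{\mathcal G}(C_n|D_n)\to^p\kappa_{\rm ad}$.*

If $\Sigma$ is diagonal, backward induction gives $\kappa_{\rm ad}=\kappa$. In general the two differ.

**Example 3.** Let $K$ be a rectangle, with unit variances and all $c_i=c>0$. Let the top side have correlation $1/2$ with the right side and $-1/2$ with the left side. Set the other correlations to zero. By Slepian's inequality, $\kappa$ is attained at the top left vertex. Now inspect the top side first, then the left side if $Z_{\rm top}<0$ and the right side otherwise. This strictly lowers the acceptance probability on $\{0<Z_{\rm top}\le c\}$ and leaves it unchanged elsewhere. Hence $\kappa_{\rm ad}<\kappa$.

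## 5 Bayesian Credible Region

We now drop regularity and consider credible sets chosen in any manner. Let $S_\phi(p)=\sup_{\theta\in\Theta(\phi)}p^T\theta$ be the support function, and let $q_n(p)$ be its posterior $(1-\tau)$-quantile. Define
$$C_n^\circ=\{\theta\in\Theta:P(\theta\in\Theta(\phi)|D_n)>\tau\},\qquad C_n^*=\{\theta\in\Theta:p^T\theta\le q_n(p)\text{ for all }\|p\|=1\}.$$
The membership probability in $C_n^\circ$ was studied by Kline and Tamer (2016). Both sets can be computed from posterior draws of $\phi$.

**Theorem 6.**

*(i) For every sample, each closed $\mathcal N$-credible set contains $C_n^\circ$. Each closed convex $\mathcal L$-credible set contains $C_n^*$, and $C_n^*\supset C_n^\circ$.*

*(ii) Let Assumptions 1–2 hold with $k=1$, and let $\sigma^2(x)=\nabla_\phi\Psi(x,\phi_0)\Sigma\nabla_\phi\Psi(x,\phi_0)^T$ be positive on $\partial K$. Then*
$$\inf_{\theta\in\Theta(\phi_{0n})}P_0(\theta\in C_n^\circ)\to1-\tau.$$
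*Under (a) or (b) of Theorem 3, also $\underline P_{\mathcal G}(C_n^\circ|D_n)\to^p1-\tau$.*

In the setting of (ii), every closed set that is credible for all normal weights is therefore an asymptotic confidence set for $\theta$. The common lower bound $C_n^\circ$ itself attains the credibility level in the limit. When $K$ is strictly convex, $C_n^*$ plays the same role among convex $\mathcal L$-credible sets.

## 6 Conclusions

Under the truncated prior (1), the confidence level of a set for $\theta$ has a Bayesian meaning. It is the posterior probability guaranteed to everyone whose weight has the appropriate single-peaked shape. Coverage of the whole identified set is the additional cost of admitting arbitrary weights.

Section 4 does not cover identified sets with empty interior, dependent active gradients, or moment selection with diverging thresholds. For general unimodal weights and sets outside Theorems 3(b) and 5, we have proved only the inequality in (3).

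## Appendix

We repeatedly use the following observation. Let $V$ be continuous, let $C$ be closed, and suppose $e^{-\beta V}\in\mathcal G$ for all $\beta>0$. Nonempty relatively open subsets of a convex body have positive volume. So as $\beta\to\infty$, the prior (1) concentrates on the minimizers of $V$ over $\Theta(\phi)$. Dominated convergence gives
$$\underline P_{\mathcal G}(C|D_n)\le P\big(C\text{ contains a minimizer of }V\text{ over }\Theta(\phi)\,\big|\,D_n\big).\tag{4}$$

### A. Proofs for Section 3

For $g\in\mathcal L$ with primitive $H$, put $Q_u(l,r)=H^{-1}((1-u)H(l)+uH(r))$. If $u$ is uniform on $(0,1)$, then $Q_u(l,r)$ has the law (1) on $[l,r]$.

**Lemma A.1.** *$Q_u$ is nondecreasing in each argument and 1-Lipschitz for the maximum norm. For any random variable $X$, any $\Delta\ge0$ and any compact interval $C$,*
$$P(Q_u(X,X+\Delta)\in C)\ge\inf_{0\le s\le\Delta}P(X+s\in C).$$

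*Proof.* The function $g\circ H^{-1}$ has nonincreasing right derivative $(\log g)'_+\circ H^{-1}$, so it is concave. This fact is standard; see Bobkov (1996). The partial derivatives of $Q_u$ are $(1-u)g(l)/g(Q_u)$ and $ug(r)/g(Q_u)$. They are nonnegative, and by concavity their sum is at most one.

Thus $f(x)=Q_u(x,x+\Delta)$ is nondecreasing and 1-Lipschitz, with $0\le f(x)-x\le\Delta$. Choose $x_0$ so that $f(x_0)$ is the left endpoint of $C$, and put $s=f(x_0)-x_0$. If $x+s\in C$, then $x_0\le x\le x_0+|C|$, and hence $f(x)\in C$. Q.E.D.

**Proof of Theorem 1.** (i) The normal probability of an interval of given positive length strictly decreases as its center moves away from the mean. So $P(\phi+s\in C|D_n)$ is minimized over $s\in[0,\Delta]$ at an endpoint. Lemma A.1, together with (4) for $V(\theta)=\pm\theta$, yields
$$\underline P_{\mathcal L}(C|D_n)=\min_{0\le s\le\Delta}P(\phi+s\in C|D_n).$$
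Also $P(\phi+s\in C|D_n)=P_0(\phi_0+s\in C)$. For a given length, the minimum is uniquely maximized by centering $C$ at $\hat\phi+\Delta/2$. Its value then increases strictly with the length, and it equals $1-\tau$ for IM.

(ii) Sufficiency follows from (i). Suppose that $\ell=\log g$ is not concave. Then on some interval $\ell$ falls below its chord $A$. For small $\epsilon>0$, the function $\ell(x)-A(x)-\epsilon x^2$ has an interior minimizer $\theta_0$ on that interval. Hence there are $\alpha\in\mathbb R$ and $\Delta>0$ with
$$g(x)>g(\theta_0)e^{\alpha(x-\theta_0)}\qquad\text{for }0<|x-\theta_0|\le\Delta .$$
Consider the continuous function
$$\rho(\theta)=g(\theta)\int_{\theta-\Delta}^{\theta}\frac{dx}{G([x,x+\Delta])}.$$
For an exponential weight, $\rho\equiv1$. The preceding comparison therefore gives $\rho(\theta_0)<1$. Choose an interval $C$ centered at $\theta_0$ with $\int_C\rho<|C|$, and set $\hat\phi=\theta_0-\Delta/2$.

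For every $\sigma$, this $C$ is the interval IM at level $1-\tau=P(\phi\in C|D_n)$. As $\sigma\to\infty$, we have $\sqrt{2\pi}\,\sigma(1-\tau)\to|C|$. On the other hand, Fubini's theorem gives $\sqrt{2\pi}\,\sigma P_g(C|D_n)\le\int_C\rho$. So $P_g(C|D_n)<1-\tau$ for large $\sigma$. Q.E.D.

**Proof of Theorem 2.** It suffices to treat deterministic sequences of samples along which the stated distance vanishes and the $\hat\sigma_j$ stay in the compact set. Passing to a subsequence, assume $\hat\Sigma\to\Sigma$, $\delta_n\to\delta\in[0,\infty]$ and $c_n\to c$.

Put $\xi_j=\sqrt n(\phi_j-\hat\phi_j)$. The change of variable $\theta\mapsto\sqrt n(\theta-\hat\phi_1)$ preserves $\mathcal L$. It turns the identified set into $[\xi_1,\delta_n+\xi_2]$, and $\mathrm{IM}_n$ into $J_n=[-c_n\hat\sigma_1,\delta_n+c_n\hat\sigma_2]$. All probabilities below are posterior probabilities. By (4), the lower probability is at most $P(\xi_1\in J_n)$.

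*Case $\delta<\infty$.* We have $\xi_2-\xi_1\ge-\delta_n$, and a centered normal variable that is bounded below is zero. Hence $\xi_2-\xi_1\to0$ in probability, and $\sigma_1=\sigma_2=\sigma$. This step is the argument of Stoye (2009, Lemma 3). It follows that
$$P(\xi_1\in J_n)\to\Phi(c+\delta/\sigma)-\Phi(-c)=1-\tau.$$
Let $J_n^{-\epsilon}$ be $J_n$ shortened by $\epsilon$ at each end. By both parts of Lemma A.1, the lower probability is at least
$$\inf_{0\le s\le\delta_n}P(\xi_1+s\in J_n^{-\epsilon})-P(|\xi_2-\xi_1|>\epsilon).$$
The distribution function of $\xi_1$ converges uniformly. So this bound tends to $1-\tau$ as $n\to\infty$ and then $\epsilon\downarrow0$.

*Case $\delta=\infty$.* Now $P(\xi_1\in J_n)\to\Phi(c)=1-\tau$. The event $\max_j|\xi_j|\le\delta_n/4$ has probability tending to one. Fix $g$ and $u$.

If $Q_u(0,\delta_n)\le\delta_n/2$, then on this event $\xi_1\le Q_u(\xi_1,\delta_n+\xi_2)\le3\delta_n/4$. The quantile thus belongs to $J_n$ whenever $\xi_1\ge-c_n\hat\sigma_1$. If instead $Q_u(0,\delta_n)>\delta_n/2$, it belongs to $J_n$ whenever $\xi_2\le c_n\hat\sigma_2$. In both cases the probability is at least $1-\tau-o(1)$, uniformly in $g$ and $u$. Q.E.D.

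### B. Lemmas for Section 4

**Lemma B.1.** *Let $s:\Theta\to\mathbb R$ be convex and continuous, and let $0<\epsilon<1/9$. Let $g\ge0$ be bounded and Borel, with convex level sets. Let $L$ be the union of those level sets of $g$ that are contained in $\{s>-\sqrt\epsilon\}$. Then $L$ is convex. For every closed convex $K'$ with $\{s\le-\epsilon\}\subset K'\subset\{s\le\epsilon\}$,*
$$G\big((K'\cap\{s\ge-\epsilon\})\setminus L\big)\le3d\sqrt\epsilon\;G(K').$$

*Proof.* The sets $L_h=\{g>h\}$ are nested, so $L$ is convex. We have $G(A)=\int_0^\infty\operatorname{vol}(A\cap L_h)\,dh$. Levels with $L_h\subset L$ contribute nothing to the left side.

Any other $L_h$ contains a point $y$ with $s(y)\le-\sqrt\epsilon$, and this point lies in $K'$. The homothety with center $y$ and ratio $\lambda=1-3\sqrt\epsilon$ maps $K'\cap L_h$ into itself. On the image, convexity gives $s\le\epsilon-3\epsilon<-\epsilon$. Therefore
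$$\operatorname{vol}(K'\cap L_h\cap\{s\ge-\epsilon\})\le(1-\lambda^d)\operatorname{vol}(K'\cap L_h)\le3d\sqrt\epsilon\,\operatorname{vol}(K'\cap L_h).$$
Integrate over $h$. Q.E.D.

For regular $C_n$, a diagonal argument gives $M_n\to\infty$ and $\eta_n\downarrow0$ such that $C_n^-\subset C_n\subset C_n^+$ with probability tending to one. Here, with $y=\sqrt n\Psi(\theta,\hat\phi)$,
$$C_n^-=\{\theta:\max_iy_i\le M_n,\ T(\theta,y)\le-\eta_n\},\qquad C_n^+=\Theta\setminus\{\theta:\max_iy_i<M_n,\ T(\theta,y)>\eta_n\}.$$
These sets are closed and depend on the data only through $\hat\phi$.

**Lemma B.2.** *Let $\hat\phi\to\phi_0$ and $\sqrt n(\hat\phi-\phi_n)\to z$ deterministically. Let $\theta_n\in\Theta(\phi_n)$ converge to $x$.*

*(i) If $t(x,z)<0$, then $\theta_n\in C_n^-$ eventually.*

*(ii) If $t(x,z)>0$ and $\Psi_i(\theta_n,\phi_n)=0$ for all $i\in Act(x)$, then $\theta_n\notin C_n^+$ eventually.*

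*Proof.* Continuous differentiability gives
$$\sqrt n\Psi(\theta_n,\hat\phi)=\sqrt n\Psi(\theta_n,\phi_n)+\nabla_\phi\Psi(x,\phi_0)z+o(1).\tag{5}$$
The first term on the right is nonpositive. Its coordinates outside $Act(x)$ tend to $-\infty$, and in (ii) the others vanish. The left side is thus bounded above, and both claims follow from the monotonicity and continuity of $T$. Q.E.D.

**Lemma B.3.** *For each $x\in K$ there is $\mu\in\Theta$ whose projection $\theta_x(\phi)$ onto $\Theta(\phi)$ has two properties. It tends to $x$ as $\phi\to\phi_0$, and all constraints in $Act(x)$ bind at it when $\phi$ is near $\phi_0$.*

*Proof.* Take $\mu=x+\rho\sum_{i\in Act(x)}\nabla_\theta\Psi_i(x,\phi_0)$, with $\rho>0$ so small that $\mu\in\Theta$. Its projection onto $K$ is $x$. By compactness and Assumption 1(ii), $\Theta(\phi)\to K$ in Hausdorff distance, so $\theta_x(\phi)\to x$. For $\phi$ near $\phi_0$, the Kuhn–Tucker conditions read
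$$\mu-\theta_x(\phi)=\sum_{i\in Act(x)}\lambda_i(\phi)\nabla_\theta\Psi_i(\theta_x(\phi),\phi).$$
Linear independence gives $\lambda_i(\phi)\to\rho>0$. Complementary slackness finishes the proof. Q.E.D.

### C. Proofs for Sections 4 and 5

For posterior statements, choose events of probability tending to one on which $C_n^-\subset C_n\subset C_n^+$, and on which $\hat\phi$ and the rescaled posterior converge uniformly. It suffices to treat an arbitrary sequence of samples from these events. By Skorokhod's representation, we may then realize posterior draws $\phi_n$ with $\sqrt n(\hat\phi-\phi_n)\to Z$ almost surely.

**Proof of Theorems 3 and 4.** Put
$$\kappa_m=\inf_{x_1,\dots,x_m\in K}P(t(x_j,Z)<0\text{ for all }j),$$
so that $\kappa_1=\kappa$. By regularity, "$<$" may be replaced by "$\le$".

*Step 1: the least coverage of $m$ points tends to $\kappa_m$.* Apply Skorokhod's representation to $\sqrt n(\hat\phi-\phi_{0n})$. Any points $\theta_{jn}\in\Theta(\phi_{0n})$ converge along a subsequence to points $x_j\in K$. By Lemma B.2(i) and Fatou's lemma, their joint coverage by $C_n^-$ has lower limit at least $\kappa_m$.

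Conversely, given $x_1,\dots,x_m$, take $\theta_{jn}=\theta_{x_j}(\phi_{0n})$. By Lemmas B.2(ii) and B.3, their joint coverage by $C_n^+$ has upper limit at most $P(t(x_j,Z)\le0\text{ for all }j)$.

*Step 2: upper bound when $\mathcal G\supset\mathcal N$.* Fix $x\in K$ and take $\mu$ from Lemma B.3. By (4) with $V=\|\cdot-\mu\|^2$ and Lemma B.2(ii),
$$\limsup_n\underline P_{\mathcal G}(C_n|D_n)\le\limsup_nP(\theta_x(\phi_n)\in C_n^+)\le P(t(x,Z)\le0).$$
The infimum of the right side over $x$ is $\kappa$.

*Step 3: lower bound.* Let $s=\max_i\Psi_i(\cdot,\phi_0)$. Assumption 1 gives $\operatorname{int}K=\{s<0\}$. Let $B\ge1$ be a Lipschitz constant of every $\Psi_i(\theta,\cdot)$ near $\phi_0$, and put
$$\epsilon_n=B(\|\hat\phi-\phi_0\|+n^{-1/4}).$$
Almost surely, for large $n$,
$$\{s\le-\epsilon_n\}\subset\Theta(\phi_n)\subset\{s\le\epsilon_n\}.$$
On $\{s<-\epsilon_n\}$, every coordinate of $\sqrt n\Psi(\cdot,\hat\phi)$ is below $-n^{1/4}$. So this set is eventually contained in $C_n^-$.

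Take any $g_n\in\mathcal G$. Lemma B.1 provides convex sets $L_n\subset\{s>-\sqrt{\epsilon_n}\}$, *which do not depend on the draw $\phi_n$*, such that eventually
$$\pi_{g_n}\big(\Theta\setminus(C_n\cup L_n)\,\big|\,\phi_n\big)\le3d\sqrt{\epsilon_n}.\tag{6}$$

We claim that the diameter of $A_n=L_n\cap\{s\le\epsilon_n\}$ tends to zero. Otherwise, along a subsequence, points $x_n,y_n\in A_n$ converge to distinct $x,y\in K$. Let $w=(x+y)/2$.

- Under (b), $s(w)<0$. This is impossible, because $(x_n+y_n)/2\in L_n\subset\{s>-\sqrt{\epsilon_n}\}$.
- Under (a), $L_n$ eventually contains a fixed ball around $w$. That ball meets $\operatorname{int}K$, which is impossible for the same reason.

Pass to a subsequence along which $A_n$ is empty or shrinks to a point $x\in K$. In the first case, (6) gives $P_{g_n}(C_n|D_n)\to1$. In the second, work on the event $\{t(x,Z)<0\}$. Lemma B.2(i) applies to every choice of points in $L_n\cap\Theta(\phi_n)$, so this set is eventually contained in $C_n$. By (6), $\pi_{g_n}(C_n|\phi_n)\to1$ on that event. Fatou's lemma gives
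$$\liminf_nP_{g_n}(C_n|D_n)\ge P(t(x,Z)<0)\ge\kappa.$$
The argument applies within any subsequence, and $g_n$ was arbitrary. This proves Theorem 3.

Now let $g_n=\sum_{j\le m}g_{jn}$ with $g_{jn}\in\mathcal U$. Then $\pi_{g_n}(\cdot|\phi)$ is a mixture of the $\pi_{g_{jn}}(\cdot|\phi)$, so $\pi_{g_n}(C_n|\phi)\ge\min_j\pi_{g_{jn}}(C_n|\phi)$. Applying the argument to each component yields points $x_1,\dots,x_m$ and the lower bound $\kappa_m$.

*Step 4: upper bound in Theorem 4.* Fix $x_1,\dots,x_m\in K$. For $x_j\in\partial K$, put $v_j=\nabla_\phi\Psi(x_j,\phi_0)$ and $b_j=\sup\{y:T(x_j,y)\le0\}$. Then $t(x_j,Z)\le0$ exactly when $v_jZ\le b_j$. Discard interior points and points with $b_j=\infty$, since they impose no restriction. If none remain, there is nothing to prove.

Fix $b_j'>b_j$. Since $\nabla_\theta\Psi(x_j,\phi_0)\ne0$, there are $w_{jn}\to x_j$ with $\sqrt n\Psi(w_{jn},\hat\phi)=b_j'$. Let
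$$H_{jn}=\{\theta\in\Theta:\nabla_\theta\Psi(w_{jn},\hat\phi)^T(\theta-w_{jn})\ge0\}.$$
By strict convexity of $K$, the only possible limit of points in $H_{jn}\cap\Theta(\phi_n)$ is $x_j$. On this intersection, convexity and (5) give $b_j'\le\sqrt n\Psi(\cdot,\hat\phi)\le O(1)$. Since $T(x_j,b_j')>0$, the intersection is eventually disjoint from $C_n^+$.

If $v_jZ>b_j'$, the expansion (5) shows that $w_{jn}$ is eventually interior to $\Theta(\phi_n)$. The intersection then has positive volume. For each $n$, take $g=\sum_j(I_{H_{jn}}+\epsilon)\in\mathcal U_m$ and let $\epsilon\downarrow0$. This gives
$$\limsup_n\underline P_{\mathcal U_m}(C_n|D_n)\le P(v_jZ\le b_j'\text{ for all }j).$$
Let $b_j'\downarrow b_j$ and take the infimum over the $x_j$. Q.E.D.

**Proof of Theorem 5.** Convergence in total variation lets us replace the posterior by $\nu=N(\hat\phi,\Sigma/n)$, with an error that vanishes uniformly in $g$. We identify $Z$ with $\sqrt n(\phi-\hat\phi)$. Put
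$$s_i=\Psi_i(\cdot,\phi_0),\qquad\epsilon=\|\hat\phi-\phi_0\|_\infty+n^{-1/4},\qquad\gamma=k(\sqrt\epsilon+\epsilon).$$
The box $B_n=\{\|\phi-\phi_0\|_\infty\le\epsilon\}$ satisfies $\nu(B_n)\to1$.

*Lower bound.* Fix $g\in\mathcal U$, an index set $I$ with $|I|\le d$, and coordinates $\phi_I$ in the box. Note that $k\ge d+1$ because $K$ is bounded. We claim that some $j\notin I$ satisfies
$$\pi_g\Big(\max_{l\notin I}s_l\ge-\epsilon,\ s_j<-\gamma\ \Big|\ \phi\Big)\le3d\sqrt\epsilon\quad\text{for all }\phi\in B_n\text{ extending }\phi_I.\tag{7}$$
Apply Lemma B.1 to $g$ times the indicator of $\{a_i^T\theta\le\phi_i\text{ for }i\in I\}$, with
$$s=\max_{l\notin I}s_l,\qquad K'=\{\theta\in\Theta:a_l^T\theta\le\phi_l\text{ for }l\notin I\}.$$
The resulting $L$ depends on $\phi$ only through $\phi_I$. Its image under $(s_l)_{l\notin I}$ is convex and misses the orthant $\{y\le-\sqrt\epsilon\}$. By separation, there is a probability vector $\lambda$ with $\sum_l\lambda_ls_l\ge-\sqrt\epsilon$ on $L$. Choose $j$ with $\lambda_j\ge1/k$. Since $s_l\le\epsilon$ on $K'$ for all $l\notin I$, we get $s_j\ge-\gamma$ on $L\cap K'$. This proves (7).

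The left side of (7) is continuous in $\phi$, so the smallest valid $j$ is a Borel function of $\phi_I$. Starting from $I=\emptyset$ and adding this index repeatedly, we obtain $j_1,\dots,j_{d+1}$. Let $r\le d$ be the largest number with $\{j_1,\dots,j_r\}\in\mathcal I$. Define a search that follows $j_1,\dots,j_r$ and then completes to a vertex by a fixed rule. It also switches to that rule if an observed coordinate leaves the box.

Suppose that $\phi\in B_n$ and that this search sees only values $Z_i\le c_i$. Take $\theta\in\Theta(\phi)\setminus C_n$. It violates a constraint of $C_n$ with some index $l\notin\{j_1,\dots,j_r\}$, and so $s_l(\theta)\ge-\epsilon$ for large $n$.

By compactness, for large $n$ every $\theta\in\Theta$ with $\max_is_i(\theta)\le\epsilon$ satisfies $\{i:s_i(\theta)\ge-\gamma\}\in\mathcal I$. Since $\{j_1,\dots,j_{r+1}\}\notin\mathcal I$, we must have $s_{j_q}(\theta)<-\gamma$ for some $q\le r+1$. Thus $\theta$ lies in the event in (7) for $I=\{j_1,\dots,j_{q-1}\}$. Summing over $q$ and integrating over $\phi$ gives, uniformly in $g$,
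$$P_g(C_n|D_n)\ge\kappa_{\rm ad}-3d(d+1)\sqrt\epsilon-o(1).$$

*Upper bound.* The decision functions of a search take finitely many values. They can therefore be approximated in probability by functions that are constant on the cells of a finite grid. So it suffices to treat finite trees, in which each observed value is classified into finitely many intervals.

For large $n$ and $\phi\in B_n$, all the faces
$$F_I(\phi)=\{\theta\in\Theta(\phi):a_i^T\theta=\phi_i\text{ for }i\in I\},\qquad I\in\mathcal I,$$
are nonempty, because the vertices of $K$ persist under Assumption 1(iii).

Consider a finite tree that continues from $I\in\mathcal I$ and ends at the vertex $v(\phi)$ of $\Theta(\phi)$. We claim that there are smooth functions, with positive definite Hessians on $\Theta$, whose minimizers over $F_I(\phi)$ converge to $v(\phi)$ in $\nu$-measure on $B_n$. The proof is by induction on $d-|I|$. If $|I|=d$, the face is a point and the claim is trivial.

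Otherwise the tree inspects some $\phi_j$ and branches over intervals $J_b$. Let $V_b$ be a function supplied by the induction hypothesis for branch $b$. Choose compact intervals $J_b'\subset\operatorname{int}J_b$ that carry nearly all the mass of $\phi_j$. Choose a smooth partition of unity $(\chi_b)$ on $\mathbb R$ with $\chi_b=1$ on $J_b'$. Set
$$V(\theta)=\sum_b\chi_b(a_j^T\theta)V_b(\theta)+\alpha(a_j^T\theta)^2-\beta a_j^T\theta.$$
The Hessian of the sum is bounded on $\Theta$ and uniformly positive definite on $a_j^\perp$. So for a large fixed $\alpha$, the Hessian of $V$ is positive definite on $\Theta$ for every $\beta$.

As $\beta\to\infty$, the minimizer of $V$ over $F_I(\phi)$ tends to the minimizer of the first two terms over $F_{I\cup\{j\}}(\phi)$. When $\phi_j\in J_b'$, this is the minimizer of $V_b$ over that face. The induction is complete.

Take $I=\emptyset$ and apply (4) to these convex functions. Since $C_n$ is closed,
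$$\underline P_{\mathcal L}(C_n|D_n)\le\nu(\phi\in B_n,\ v(\phi)\in C_n)+o(1)\le P(Z_{i_r}\le c_{i_r}\text{ for all }r)+o(1).$$
Take the infimum over trees. Q.E.D.

**Proof of Theorem 6.** (i) Let $C$ be closed and $\mathcal N$-credible, and let $\theta\in\Theta\setminus C$. By (4) with $V=\|\cdot-\theta\|^2$, we have $1-\tau\le P(\theta\notin\Theta(\phi)|D_n)$. Hence $\theta\notin C_n^\circ$.

Next let $C$ be closed, convex and $\mathcal L$-credible, with support function $S_C$. By (4) with $V(\theta)=-p^T\theta$, we have $1-\tau\le P(S_\phi(p)\le S_C(p)|D_n)$. Thus $q_n\le S_C$, and $C_n^*\subset C$.

Finally, if $p^T\theta>q_n(p)$ for some $p$, then $P(\theta\in\Theta(\phi)|D_n)\le P(S_\phi(p)>q_n(p)|D_n)\le\tau$. So $C_n^\circ\subset C_n^*$.

(ii) Let $\theta_n\to x$ and $\sqrt n\Psi(\theta_n,\hat\phi)\to y\in[-\infty,\infty)$. If $y=-\infty$, the expansion (5) gives $P(\theta_n\in\Theta(\phi)|D_n)\to1$. Otherwise $x\in\partial K$, and the limit is $1-\Phi(y/\sigma(x))$. By compactness, $C_n^\circ$ is therefore regular with
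$$T(\theta,y)=y-\Phi^{-1}(1-\tau)\,\sigma(\theta).$$
For this $T$ we have $\kappa=1-\tau$, and Theorem 3 gives both claims. Q.E.D.
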